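\documentclass{article}
\usepackage{amssymb, amsmath, latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1}\par\nobreak\noindent}
\newcommand{\eop}{\hfill$\blacksquare$}
\begin{document}
\title{\bf Global Period-halving Bifurcation of a Neuronal Recurrence Equation by the Threshold Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the equation $x(t)={\bf 1}[\sum_{j=1}^{k}a_jx(t-j)-\theta]$ with fixed weights and with the threshold $\theta$ as the only parameter. For every $n$ we construct weights with memory $k=O(n)$, and $n+1$ increasing thresholds at which the equation has exactly one cycle, of length $2^n,2^{n-1},\dots,2,1$ respectively. Each of these cycles attracts all $2^k$ initial configurations, and convergence to the final fixed point can take more than $2^n$ steps. We also show that the lengths of all the cycles can be prescribed on consecutive intervals of thresholds. For $S\le 2^n$ prescribed lengths, at least one per interval, a memory of order $m=n+\sqrt{Sn}$ suffices, provided that the lengths lie in $[Cm^{3/2},2^n)$, where $C$ is an absolute constant. This order of memory is optimal in the worst case.
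\end{abstract}

\section{Introduction}
An isolated neuron with memory is described, following Caianiello and De Luca \cite{CL}, by the equation
\begin{equation}\label{eq:main}
x(t)={\bf 1}\left[\sum_{j=1}^{k}a_jx(t-j)-\theta\right],
\end{equation}
in which:
\begin{itemize}
\item $k$ is the memory length, and $x(0),\dots,x(k-1)\in\{0,1\}$ are given;
\item the real numbers $a_1,\dots,a_k$ are the weights and $\theta$ is the threshold;
\item ${\bf 1}[u]$ equals $1$ for $u\ge0$ and $0$ for $u<0$.
\end{itemize}
A \emph{configuration} is a word of $k$ consecutive states. Equation (\ref{eq:main}) maps each configuration to the next one, so every orbit enters a cycle. The number of steps before it does so is its \emph{transient length}. We identify a cycle with a periodic solution indexed by $\mathbb Z$, up to a shift; its length is the least period of that solution.

Let $\Sp(a,\theta)$ be the multiset of the lengths of all the cycles. Thus $\Sp(a,\theta)=\{P\}$ says that there is one cycle, that its length is $P$, and that it attracts every initial configuration.

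Ndoundam \cite{N} constructed a chain of equations in which each period divides the previous one, and which ends in a fixed point with a superpolynomial transient. In that chain the weights change together with the threshold, one orbit is followed, and the period is divided by large factors. It is natural to ask whether a single parameter can halve the period again and again, for all orbits at once. More generally, which functions $\theta\mapsto\Sp(a,\theta)$ can occur?

We obtain the following results, where $C$ is an absolute constant.
\begin{itemize}
\item One weight vector of memory $O(n)$ has $\Sp(a,\theta)=\{2^n\},\{2^{n-1}\},\dots,\{1\}$ at $n+1$ increasing thresholds (Theorem \ref{th:halving}). While the period is at least $Cn$, each regime follows the previous one with nothing in between. This cannot continue down to period $1$ (Proposition \ref{pr:obstruction}).
\item Any sequence of nonempty multisets, with $S\le2^n$ entries in all, occurs on consecutive intervals of thresholds with memory $O(m)$, where $m=n+\sqrt{Sn}$, provided that the entries lie in $[Cm^{3/2},2^n)$ (Theorem \ref{th:diagram}). In the worst case this order of memory is necessary (Proposition \ref{pr:lower}).
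\item For large $n$, one weight vector of memory $O(n)$ has a unique cycle whose length decreases through every integer from $2^n$ to $Cn^{3/2}$ as $\theta$ increases (Corollary \ref{co:all}).
\end{itemize}

The method has two layers. The weights at short lags force every nonzero cycle to split into frames of three spikes, each frame carrying one letter. The weights at long lags make these letters execute a program. The program searches for a record whose key equals the threshold, and then oscillates with the period stored in that record.

Section 2 recalls earlier work. Section 3 develops the frames, and Section 4 builds the program and the equation. Section 5 describes the dynamics and states the theorems. Section 6 concludes. The proofs are in the Appendix.

\section{Previous Results}
{\bf Variation of the threshold.} For geometric inhibitory weights, the response to a varying threshold was studied by Nagumo and Sato \cite{NS} and by Cosnard and Goles \cite{CG}. With memory $k$ and weights $a_j=-b^j$, $0<b\le1/2$, all cycles have length at most $k+1$ \cite{CMG}. We use weights of this kind for our shortest cycles.

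\medskip\noindent
{\bf Long cycles and period-halving.} The composition lemma of Cosnard, Tchuente and Tindo \cite{CTT} interleaves several solutions of one equation. It leads to superpolynomial periods \cite{TT,NT04} and transients \cite{NT03}. Let $p_0>\dots>p_{\rho-1}$ be the primes between $2s$ and $3s$, with $\rho\ge2$. The main theorem of \cite{N} gives $\rho+1$ equations of memory $h=(6s-1)\rho^2$ which, from a common initial configuration, have the periods
\begin{equation}\label{eq:chain}
\rho\,p_0p_1\cdots p_{\rho-1},\quad \rho\,p_1\cdots p_{\rho-1},\quad\dots,\quad\rho\,p_{\rho-1},\quad1 .
\end{equation}
The first period and the last transient are of size $\exp\Theta((h\log^2h)^{1/3})$.

Eb\'el\'e and Ndoundam \cite{EN} describe the possible periods from all initial configurations for a related family. There the weights still vary, and the long cycles coexist with the zero fixed point. Their weights, modelled on \cite{TT}, are strongly negative except at a few chosen lags. We borrow this device.

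\medskip\noindent
{\bf Computation by one neuron.} Equation (\ref{eq:main}) can simulate threshold circuits from a suitably encoded initial configuration \cite{J,MJV}. Doron-Arad, Mehalel and Mossel \cite{DMM} run a particular system of gates with linear memory, using positions with distinct differences. They also store $\Theta(k^2)$ retrievable bits in $k$ weights. Both ideas reappear below. These simulations concern prepared configurations, whereas we have to control every configuration.

Finally, we adjust periods by means of two durations that differ by one step. Casadei, Castronuovo, Dennunzio and Margara \cite{CCDM} use such a clock in Boolean networks. Our proofs rely on none of the results cited in this section.

\section{Preliminaries}
We write $[\mathcal E]$ for the indicator of a statement $\mathcal E$. The \emph{potential} at time $t$ is $\sum_ja_jx(t-j)$. The neuron \emph{fires}, or has a \emph{spike}, when $x(t)=1$. A spike at time $t-j$ is seen at \emph{lag} $j$ from time $t$. A \emph{gap} is the difference between two consecutive spike times.

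All the weights that we construct are integers. The equation then depends only on $\lceil\theta\rceil$, so thresholds are taken to be integers until Section \ref{ss:main}.

\begin{lemma}\label{le:mirror}
Let the weights be integers with sum $A$. Exchanging $0$ and $1$ maps the solutions at threshold $\theta$ onto the solutions at threshold $A+1-\theta$.
\end{lemma}

\subsection{Priority machines}
\begin{definition}
A \emph{priority machine} consists of an alphabet $\Sigma=\{1,\dots,\sigma\}$, a \emph{leap letter} $\lambda\in\Sigma$, a positive multiple $K$ of $4$, and \emph{scores}
\[
F_c(w)=f_c+\sum_{l=1}^Kf_{c,l,w_l}\qquad(c\in\Sigma,\ w\in\Sigma^K)
\]
with integer coefficients. In the \emph{history} $w$, the letter $w_l$ is the one written $l$ steps ago. We require that
\begin{equation}\label{eq:live}
\text{for every $w$ there is a letter $c\neq\lambda$ with $F_c(w)\ge0$.}
\end{equation}
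At threshold $\theta$, a letter $c$ is \emph{enabled} if $F_c(w)\ge\theta$ and, in the case $c=\lambda$, none of $w_1,\dots,w_{K/4}$ equals $\lambda$. The machine writes the smallest enabled letter, and stops if there is none.
\end{definition}
A \emph{cycle} of the machine is a periodic run indexed by $\mathbb Z$, up to a shift. Subtracting $f_{c,l,c}$ from all the $f_{c,l,c'}$ and adding it to $f_c$ does not change the scores. We therefore assume that $f_{c,l,c}=0$.

A word is \emph{sparse} if any two occurrences of $\lambda$ in it are more than $K/4$ places apart. Any $K$ consecutive letters of a sparse word include at most four leap letters.

Set
\begin{gather*}
U=2^{\sigma+3},\qquad q=128U,\qquad u_c=2^{c+2},\\
\alpha=40U,\qquad\beta_c=42U+u_c,\qquad\gamma_c=46U-u_c+[c=\lambda].
\end{gather*}
Each $u_c$ is a multiple of $8$ in $[8,U/2]$. Let $\Gamma$ be the set formed by $\alpha$, the $\beta_c$ and the $\gamma_c$. The \emph{frame} of the letter $c$ is
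\[
\underbrace{10\dots0}_{\alpha}\ \underbrace{10\dots0}_{\beta_c}\ \underbrace{10\dots0}_{\gamma_c}.
\]
Its length is $q+[c=\lambda]$. The \emph{duration} of a cycle of the machine is the total length of the frames in one least period.

\subsection{Simulation of a machine by a neuron}\label{ss:weights}
Fix a machine and an integer $R\ge0$, and let $k=Kq+100U$. A lag is \emph{short} if it is at most $100U$, and \emph{long} otherwise. The following short lags are \emph{open} and have a level $b_j$:
\[
\begin{array}{c|cccccc}
j&\alpha&\beta_c&\gamma_c&\alpha+\beta_c&\alpha+\gamma_c&88U,\ 88U+1\\\hline
b_j&5&6&2&-6&-3&-1
\end{array}
\]
All other short lags are \emph{closed}. For long lags we put $b_j=0$.

Let $W=R+1+\max|f_{c,l,c'}|$. Put $\delta_{\beta_c}=f_c+3KW$, and $\delta_j=0$ at the other short lags. Let $V=R+1+|\delta_{\beta_\lambda}|$. At the long lags put
\begin{equation}\label{eq:delta}
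\delta_j=\begin{cases}
-W+f_{c,l,c'}&\text{if }j=lq+u_c-u_{c'}+e,\ c\ne c',\ 1\le l\le K,\ 0\le e\le4,\\
-W-V&\text{if }j=lq+\beta_\lambda+1,\ 1\le l\le K/4,\\
-W&\text{otherwise.}
\end{cases}
\end{equation}
This is unambiguous. In the first line, $j$ lies within $U$ of $lq$, which determines $l$ and excludes the second line. The residue of $j$ modulo $8$ determines $e$. A nonzero difference of two powers of $2$ determines both powers.

Finally let $H=4(R+1+\sum_j|\delta_j|)$ and
\begin{equation}\label{eq:abar}
\bar a_j=\begin{cases}Hb_j+\delta_j&\text{if $j$ is not closed,}\\-\Omega&\text{if $j$ is closed,}\end{cases}
\qquad\Omega=R+1+\sum_{j\text{ not closed}}|Hb_j+\delta_j|.
\end{equation}
In the rest of this section the weights are $\bar a$ and $\theta\ge-R$. Two facts are immediate:
\begin{itemize}
\item a spike at a closed lag makes the potential less than $-R$, and so prevents firing;
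\item $\bar a_j<-R$ for every $j>46U$.
\end{itemize}

The first lemma shows how a gap controls the next one.
\begin{lemma}\label{le:gaps}
Suppose that the last spike before time $t$ is at $t-g$, with $g\le k$.

(a) If $g\notin\Gamma$, the neuron does not fire at time $t$.

(b) Let $g\in\Gamma$. Suppose that the gap $g'$ ending at $t-g$ is in $\Gamma$, and that the gap before $g'$, if there is one, is at least $\alpha$. In the table
\[
\begin{array}{l|ccc}
&g=\alpha&g=\beta_c&g=\gamma_c\\\hline
g'=\alpha&\times&0&-1\\
g'=\beta_{c'}&-1&\times&1\text{ if }c=c',\text{ else }\times\\
g'=\gamma_{c'}&2&5\text{ if }c=c',\text{ else }\times&\times
\end{array}
\]
the sign $\times$ means that a spike is at a closed lag. A number $v$ means that the potential differs from $vH$ by less than $H/4$.

(c) Let $\theta\le H/2$, and let the earlier gaps be as in (b). Then a gap $\beta_c$ is followed by $\gamma_c$, and a gap $\gamma_c$ is followed by $\alpha$. A gap of length at most $k$ that follows $\alpha$ is one of the $\beta_c$.
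\end{lemma}

The second lemma shows that the choice among the $\beta_c$ is the choice made by the machine.
\begin{lemma}\label{le:score}
Suppose that the past consists of the frames of a word $\dots w_2w_1$, preceded by zeros if the word is finite, and followed by spikes at times $T$ and $T+\alpha$. Here $T$ is the time just after the frame of $w_1$. Let $t_c=T+\alpha+\beta_c$, and suppose that no further spike precedes $t_c$.

(a) If $c=\lambda$ and $w_l=\lambda$ for some $l\le K/4$, the neuron does not fire at $t_c$.

(b) If the word is sparse and has at least $K$ letters, the neuron fires at $t_c$ exactly when $c$ is enabled.

\noindent Moreover, if the word is sparse and $\theta\le0$, then the next spike after $T+\alpha$ occurs at one of the times $t_c$, even if the word has fewer than $K$ letters.
\end{lemma}

\begin{proposition}\label{pr:sim}
For every integer $\theta\ge-R$ the following hold.

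(a) Replacing letters by frames is a bijection from the cycles of the machine to the nonzero cycles of the equation, and it turns duration into length. The zero sequence is a cycle exactly when $\theta>0$.

(b) Let $w$ be a history without $\lambda$. Suppose that from $w$ the machine writes $I\ge1$ letters and reaches a history that occurs in none of its cycles. Then the configuration made of $100U$ zeros followed by the frames of $w$ has transient length greater than $I$.
\end{proposition}

\section{Construction of the neuronal recurrence equation}
The cycles that we want will be specified as follows.
\begin{definition}
A \emph{linear description of size $m$} consists of the set $\mathcal Y\subseteq\{0,1\}^m$ of solutions of finitely many linear equations, and of two affine forms, the \emph{key} $\kappa$ and the \emph{period} $\pi$. All coefficients are integers. We require that $\kappa(\mathcal Y)=\{1-r,\dots,0\}$ for some $r\ge1$, and that $1\le\pi(y)<2^m$ on $\mathcal Y$.
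\end{definition}
There is no restriction on the number of equations or on the size of the coefficients.

Let $L$ be the least power of $4$ with $L\ge2m+2$, and let $D=\sqrt L$. Then $L\le16m$ and $D+1\le L$. Let $Q$ be a power of $2$; it is an absolute constant, fixed in Section \ref{ss:machine}. The description is \emph{admissible} if, for every $y\in\mathcal Y$,
\begin{equation}\label{eq:adm}
QL\text{ divides }\pi(y)\qquad\text{or}\qquad\pi(y)\ge Q^2L^{3/2}.
\end{equation}
We fix an admissible description.

\subsection{The program}
The program has two registers $Y$ and $Z$ of $L-1$ bits, which we also read as integers. Starting from the least significant bit, call $Y$ \emph{correct} if:
\begin{itemize}
\item its first $m$ bits form a point $y\in\mathcal Y$;
\item its next $m$ bits are the binary digits of $\pi(y)$;
\item its remaining bits, of which there is at least one, all equal $1$.
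\end{itemize}
These conditions are linear equations $E_0(Y)=0,E_1(Y)=0,\dots$ in the bits of $Y$. Choose an integer $B_0$ larger than all the values $|E_i(Y)|$, and put $E=\sum_iB_0^iE_i$. Then $Y$ is correct exactly when $E(Y)=0$, because otherwise the first nonzero $E_i(Y)$ would be divisible by $B_0$. We write $\kappa(Y)$ for $\kappa$ applied to the first $m$ bits. We call $Y$ \emph{valid} if it is correct and $\kappa(Y)=\theta$.

Write the number held in the second group of $m$ bits as
\begin{equation}\label{eq:digits}
QL\,\nu(Y)+QD\,\mu(Y)+\eta(Y),\qquad0\le\mu(Y)<D,\quad0\le\eta(Y)<QD.
\end{equation}
Since $Q$, $L$ and $D$ are powers of $2$, the numbers $\nu,\mu,\eta$ are blocks of binary digits. They are therefore linear forms in the bits of $Y$. By (\ref{eq:adm}),
\begin{equation}\label{eq:room}
\nu(Y)\ge\max(1,\mu(Y),\eta(Y))\qquad\text{for every correct }Y.
\end{equation}

The program runs in \emph{rounds} $s$. In each round it computes one bit on each of ten \emph{main tracks}:
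\[
M,\quad\mathit{ok},\quad\mathit{reset},\quad\mathit{long},\quad X,\quad\mathit{cy},\quad X',\quad\mathit{cy}',\quad\mathit{leap},\quad\mathit{alive}.
\]
The registers are the last $L-1$ bits of $X$ and $X'$:
\[
Y(s)=\sum_{i=0}^{L-2}2^iX(s-L+1+i),\qquad Z(s)=\sum_{i=0}^{L-2}2^iX'(s-L+1+i).
\]
The rules for round $s$ are the following, with $Y=Y(s)$ and $Z=Z(s)$.
\begin{itemize}
\item[(R1)] $M(s)=1$ exactly when $M(s-j)=0$ for $1\le j\le L-1+D\,\mathit{long}(s-1)$. Such a round is a \emph{marker}.
\item[(R2)] At a marker,
\[
\mathit{ok}(s)=[Y\text{ is valid}],\quad\mathit{reset}(s)=[Z\ge\nu(Y)-1],\quad\mathit{long}(s)=[Z<\mu(Y)].
\]
In the other rounds these three tracks keep their values.
\item[(R3)] The round is \emph{working} if $M(s-j)=0$ for $0\le j\le D\,\mathit{long}(s)$. If it is not working, then $X(s)=X'(s)=0$, $\mathit{cy}(s)=1-\mathit{ok}(s)$ and $\mathit{cy}'(s)=1$. If it is working, put $s'=s-L-D\,\mathit{long}(s)$ and
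\begin{align*}
X(s)&=X(s')\oplus\mathit{cy}(s-1),&\mathit{cy}(s)&=X(s')\wedge\mathit{cy}(s-1),\\
X'(s)&=\bigl(X'(s')\oplus\mathit{cy}'(s-1)\bigr)\wedge\neg\mathit{reset}(s),&\mathit{cy}'(s)&=X'(s')\wedge\mathit{cy}'(s-1).
\end{align*}
\item[(R4)] $\mathit{leap}(s)=M(s)\wedge[Z<\eta(Y)]$ and $\mathit{alive}(s)=\neg\bigl(M(s)\wedge[Y=2^{L-1}-1]\bigr)$.
\end{itemize}

\subsection{The machine}\label{ss:machine}
Each rule is a fixed Boolean combination of a fixed number of tests. A test reads one bit, or checks that a range of rounds contains no marker, or is a linear inequality in the bits of $Y(s)$ and $Z(s)$. So every test is a linear inequality in earlier bits of the main tracks. Only two tests involve the threshold, namely $\kappa(Y)\ge\theta$ and $\kappa(Y)-1\ge\theta$.

Write the Boolean combinations with AND, OR and NOT gates, which are also linear inequalities. Give each test and each gate a track, and list the tracks in their order of evaluation, with $\mathit{alive}$ last. Insert at least one track that is identically zero, so that the number $N$ of tracks is a power of $2$. This number depends neither on the description nor on $Q$. We can therefore set
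\[
\sigma=2N+2,\qquad q=2^{\sigma+10},\qquad Q=qN,\qquad K=2NL.
\]

The rules look back at most $L+D$ rounds, hence fewer than $K$ bits. For $1-r\le\theta\le1$, the bit of track $i$ has the form $[\Phi_i\ge\theta]$, where $\Phi_i$ is an integer affine form in the $K$ preceding bits. This is clear for the two tests involving $\theta$. For any other inequality $\Phi\ge0$ we take $\Phi_i=(r+1)(2\Phi+1)$.

The letters of the machine are, in increasing order,
\[
\bullet,\quad\circ,\quad(1,1),\quad(1,0),\quad\dots,\quad(N,1),\quad(N,0).
\]
The letter $(i,\epsilon)$ records the bit $\epsilon$ on track $i$. The letters $\bullet$ and $\circ$ are read as $(N,0)$. The leap letter $\lambda$ records a $1$ on the track $\mathit{leap}$. Let $i(w)$ be the track that cyclically follows the track of $w_1$, and let $B_1=r+1+\max_{i,w}|\Phi_i(w)|$. The scores are
\begin{align*}
F_{(i,1)}&=\Phi_i(w)-B_1[i\ne i(w)],&F_\bullet&=-r-\sum_{l=1}^K2^{K-l}[w_l=\bullet],\\
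F_{(i,0)}&=[i\ne N]-B_1[i\ne i(w)],&F_\circ&=-r.
\end{align*}
Condition (\ref{eq:live}) holds with $c=(i(w),0)$.

\begin{lemma}\label{le:exec}
Consider a cycle of the machine, or a run from a history made of $2L$ complete rounds without $\lambda$. If $1-r\le\theta\le0$, the machine follows (R1)--(R4). If $\theta=1$, it follows them until $\mathit{alive}$ would take the value $0$, and then stops. If $\theta\ge2$, the machine has no cycle.
\end{lemma}

\subsection{The weights}
Let $\bar a$ be given by (\ref{eq:abar}) for this machine, with $R=r+2^K$. The memory is
\[
k=Kq+100U\le3QL\le48Qm.
\]
A last modification provides the periods below $q$. Let $G=q/4=32U$, and define \emph{costs} $\chi_j$ by
\begin{align*}
(\chi_{G-2},\dots,\chi_{G+2})&=(4,6,5,3,1),\\
(\chi_{2G-4},\dots,\chi_{2G+4})&=(3,3,3,2,0,0,3,3,3).
\end{align*}
Put $\chi_j=0$ for the other $j\ge G-2$, and $\chi_j=1+\sum_{i>j}\chi_i$ for $j=G-3,\dots,1$. The final weights are
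\begin{equation}\label{eq:final}
a_j=\bar a_j-\Lambda\chi_j,\qquad\Lambda=2\Bigl(1+\sum_j|\bar a_j|\Bigr).
\end{equation}
Only closed lags are affected, and their weights decrease. So $a$ and $\bar a$ define the same map on configurations for every $\theta\ge-R$, and Proposition \ref{pr:sim} applies to $a$.

\section{Dynamical behavior of the neuronal recurrence equation}
A \emph{pass} consists of a marker and of the rounds that follow it, up to but not including the next marker.
\begin{lemma}\label{le:pass}
Under (R1)--(R4), a pass that starts with registers $(Y,Z)$ has $L+D[Z<\mu(Y)]$ rounds and contains $[Z<\eta(Y)]$ leap letters. The pair $(Y,Z)$ determines the main tracks during the pass. At the next marker the registers are
\[
Y^+=\begin{cases}Y&\text{if $Y$ is valid,}\\Y+1\bmod2^{L-1}&\text{otherwise,}\end{cases}
\qquad
Z^+=\begin{cases}0&\text{if }Z\ge\nu(Y)-1,\\Z+1&\text{otherwise.}\end{cases}
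\]
\end{lemma}

\subsection{Transient Phase}
During the transient, the register $Y$ searches for a valid value.
\begin{lemma}\label{le:transient}
There is one initial configuration whose transient length exceeds $2^m$ for every $\theta$ with $1-r\le\theta\le1$.
\end{lemma}

\subsection{Cyclic Phase}
Once $Y$ is valid, the register $Z$ counts out the period. Lemma \ref{le:cycles} states that no other nonzero cycle exists.
\begin{lemma}\label{le:cycles}
If $1-r\le\theta\le0$, then $\Sp(a,\theta)$ is the multiset of the values $\pi(y)$, where $y\in\mathcal Y$ and $\kappa(y)=\theta$. If $\theta\ge1$, the zero fixed point is the only cycle.
\end{lemma}
At lower thresholds the program is switched off, and short cycles take over.
\begin{lemma}\label{le:short}
Let $2^J=QL$. There are integers $\tau_1<\dots<\tau_J<1-r$ such that $\Sp(a,\tau_j)=\{2^j\}$ for $1\le j\le J$.
\end{lemma}

\subsection{Bifurcations}\label{ss:main}
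Thresholds are now real numbers, and $C$ is a sufficiently large absolute constant. Our two main results follow.

\begin{theorem}\label{th:halving}
For every $n\ge1$ there are integer weights $a$ of memory $k\le Cn$, and integers $\theta_0<\theta_1<\dots<\theta_n=1$, with the following properties.
\begin{itemize}
\item For $0\le d\le n$ and $\theta_d-1<\theta\le\theta_d$, Equation (\ref{eq:main}) has exactly one cycle. Its length is $2^{n-d}$, and it attracts every initial configuration.
\item If $2^{n-d}\ge Cn$, then $\theta_{d+1}=\theta_d+1$. Thus the period is halved when $\theta$ crosses $\theta_d$, with no intermediate regime.
\item If $2^{n-d}\ge Cn$, or if $d=n$, some transient at $\theta_d$ is longer than $2^n$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:diagram}
Let $\mathcal P_1,\dots,\mathcal P_r$ be nonempty multisets of integers with $S\le2^n$ entries in all, and put $m=n+\sqrt{Sn}$. Suppose that every entry lies in $[Cm^{3/2},2^n)$. Then there are integer weights $a$ of memory $k\le Cm$ such that:
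\begin{itemize}
\item $\Sp(a,\theta)=\mathcal P_i$ for $i-r-1<\theta\le i-r$ and $1\le i\le r$;
\item for $\theta>0$, every orbit converges to the zero fixed point;
\item one initial configuration has a transient longer than $2^n$ for all $\theta\in(-r,1]$.
\end{itemize}
\end{theorem}

A structured diagram may need much less memory than a general one.
\begin{corollary}\label{co:all}
Let $P_0$ be an integer with $Cn^{3/2}\le P_0\le2^n$. There are integer weights $a$ of memory $k\le Cn$ such that $\Sp(a,\theta)=\{P_0-\lceil\theta\rceil\}$ for $-2^n<\theta\le0$, and $\Sp(a,\theta)=\{1\}$ for $\theta>0$.
\end{corollary}

With memory $k$ there are $2^k$ configurations, and the map changes at no more than $2^k$ thresholds. So the memory in Theorem \ref{th:halving} and in Corollary \ref{co:all} is optimal up to a constant factor. The next proposition gives the same conclusion, in the worst case, for Theorem \ref{th:diagram}. For large $n$ and $r\le2^n$, the lists in it satisfy the hypothesis of that theorem.

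\begin{proposition}\label{pr:lower}
For $n\ge3$ and $r\ge1$ there is a list $P_1,\dots,P_r$ in $[2^{n-1},2^n)$ with the following property. If real weights of memory $k$ give $\Sp(a,\theta)=\{P_1\},\dots,\{P_r\}$ on $r$ consecutive adjacent intervals, then
\[
k\ge\max\Bigl(n-1,\ \tfrac12\sqrt{(n-2)r}\Bigr).
\]
\end{proposition}

The second item of Theorem \ref{th:halving} cannot hold for all $d$ when $n\ge2$, whatever the construction.
\begin{proposition}\label{pr:obstruction}
Let $a$ be any real weights. Suppose that $\Sp(a,\theta)=\{2\}$ immediately on one side of some threshold, and $\Sp(a,\theta)=\{1\}$ immediately on the other side. Then at every threshold there is a cycle of length $1$ or $2$.
\end{proposition}

\begin{remark}
The results above go beyond the main theorem of \cite{N} in four ways.
\begin{itemize}
\item The weights are fixed, and only the threshold moves.
\item All the cycles are controlled, and the cycle can be made unique. This also goes beyond \cite{EN}.
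\item In Theorem \ref{th:halving} the period is divided by exactly $2$, and this happens $\Theta(k)$ times. The first period and the last transient are $2^{\Theta(k)}$.
\item Divisibility is not needed. The chain (\ref{eq:chain}) is a special case of Theorem \ref{th:diagram} for large $s$. Indeed, take $S=r=\rho$ and $n=O(s)$; the smallest period above $1$ has order $s^2/\log s$, which exceeds $Cm^{3/2}$. The memory falls from order $s^3/\log^2s$ to order $s$.
\end{itemize}
\end{remark}

\section{Conclusion}
The threshold of a single neuron can drive a complete sequence of period halvings in which every cycle is globally attracting. It can also run through any prescribed sequence of nonempty multisets of sufficiently large periods. In both cases the memory is optimal up to a constant factor, in the worst case for the second result.

Our constants are large and the weights are large integers; we have not tried to reduce either. We make no claim about the dynamics between the last $O(\log n)$ regimes of Theorem \ref{th:halving}. We leave two questions open. Can a globally attracting cycle have length $2^{(1-o(1))k}$? How far can the bound $Cm^{3/2}$ in Theorem \ref{th:diagram} be lowered?

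\appendix
\section*{Appendix}

\pf{Lemma \ref{le:mirror}}
Let $\bar x=1-x$. Then $\bar x(t)=1$ exactly when $\sum_ja_jx(t-j)\le\theta-1$, that is, when $\sum_ja_j\bar x(t-j)\ge A+1-\theta$. \eop

\pf{Lemma \ref{le:gaps}}
(a) If $g\le46U$ and $g\notin\Gamma$, then $g$ is closed. If $g>46U$, at least one spike is in memory, and every spike in memory has weight less than $-R$.

(b) The last two spikes have lags $g$ and $g+g'$. Any earlier spike has lag at least $3\alpha>100U$. The possible values of $g+g'$ lie in the following disjoint ranges, in units of $U$:
\[
\begin{array}{cccccc}
2\alpha&\alpha+\beta_c&\beta_c+\beta_{c'}&\alpha+\gamma_c&\beta_c+\gamma_{c'}&\gamma_c+\gamma_{c'}\\\hline
80&(82,82.5]&(84,85]&[85.5,86)&(87.5,88.5)&[91,92)
\end{array}
\]
So the first, third and sixth kinds of sum are closed. The sum
\[
\beta_c+\gamma_{c'}=88U+u_c-u_{c'}+[c'=\lambda]
\]
is open exactly when $c=c'$. When $g+g'$ is open, the potential is $H(b_g+b_{g+g'})$ plus a sum of distinct terms $\delta_j$. That sum has absolute value less than $H/4$. The entries of the table are the numbers $b_g+b_{g+g'}$.

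(c) An entry $-1$ gives a potential below $-3H/4<-R$. An entry at least $1$ gives a potential above $3H/4>\theta$. The claim now follows from (a) and the table, since $\alpha$ is the least element of $\Gamma$. \eop

\pf{Lemma \ref{le:score}}
At time $t_c$, the spikes at $T+\alpha$ and $T$ contribute $6H+\delta_{\beta_c}-6H=\delta_{\beta_c}$. Let $e_l$ be the number of leap letters among $w_1,\dots,w_l$. The frame of $w_l$ starts at $T-lq-e_l$, so its spikes have the lags
\begin{equation}\label{eq:lags}
lq+e_l+\alpha+\beta_c,\qquad lq+e_l+\beta_c,\qquad lq+e_l+u_c-u_{w_l}.
\end{equation}
All of these exceed $100U$, so those within the memory have negative weights.

(a) Take the least $l$ with $w_l=\lambda$. Then $e_l=1$, and the second lag in (\ref{eq:lags}) has weight $-W-V$. The potential is at most $\delta_{\beta_\lambda}-V<-R$.

(b) By (a), we may assume that $c\ne\lambda$ or that $e_{K/4}=0$. Sparseness gives $e_l\le4$ for $l\le K$. The lags (\ref{eq:lags}) are at most $k$ for $l\le K$, and they exceed $k$ for $l>K$.

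Let $l\le K$. The first two lags are at distance more than $U$ from every multiple of $q$, so they are not in the first line of (\ref{eq:delta}). A lag in (\ref{eq:lags}) is in the second line only if $e_l+\beta_c=\beta_\lambda+1$ and $l\le K/4$. Reduction modulo $8$ then gives $e_l=1$ and $c=\lambda$, which we have excluded. So the first two lags have weight $-W$. The third has weight $-W+f_{c,l,w_l}$; this includes the case $w_l=c$, because $f_{c,l,c}=0$. The potential is therefore
\[
f_c+3KW-3KW+\sum_{l=1}^Kf_{c,l,w_l}=F_c(w).
\]

For the last statement, extend the word into the past, if necessary, to a word $w$ of $K$ letters, using letters other than $\lambda$. This adds only spikes at long lags, so it does not increase the potential at any $t_c$. For the letter $c$ given by (\ref{eq:live}), the true potential at $t_c$ is thus at least $F_c(w)\ge0\ge\theta$, unless the neuron has fired earlier. By Lemma \ref{le:gaps}(c), an earlier spike is also at a time $t_{c'}$. \eop

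\pf{Proposition \ref{pr:sim}}
(a) The statement about the zero sequence is clear. We distinguish two cases.

{\it First case: $\theta\le H/2$.} Let $x$ be a nonzero periodic solution. Suppose that it has a gap longer than $k$, ending at time $T$. The neuron fires at $T$ with an empty memory, so $\theta\le0$, and the spikes before $T$ have no further influence. The next spike is at $T+\alpha$, because the smaller lags are closed and $\bar a_\alpha=5H$.

We claim that from $T$ on, $x$ consists of the frames of an infinite sparse word. Suppose that the frames of a sparse word, possibly empty, have been written, followed by a gap $\alpha$. By the last statement of Lemma \ref{le:score}, a gap $\beta_c$ follows. By Lemma \ref{le:score}(a), the word extended by $c$ is sparse. By Lemma \ref{le:gaps}(c), the gaps $\gamma_c$ and $\alpha$ come next. This proves the claim by induction. So no gap longer than $k$ occurs after $T$, which contradicts periodicity.

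By Lemma \ref{le:gaps}(a), all the gaps of $x$ are thus in $\Gamma$. By Lemma \ref{le:gaps}(c), $x$ is a concatenation of frames. The corresponding word is sparse by Lemma \ref{le:score}(a). Since $\beta_c$ increases with $c$, Lemma \ref{le:score}(b) shows that each letter is the smallest enabled one. So the word is a periodic run of the machine.

Conversely, a periodic run is sparse, and the same two lemmas show that its frames satisfy (\ref{eq:main}) at every time. The frames can be recovered from $x$, because they start where the gaps $\alpha$ start. Hence the shifts that preserve $x$ correspond to the shifts that preserve the run. This gives the bijection, and the equality of length and duration.

{\it Second case: $\theta>H/2$.} We have $F_c(w)\le\delta_{\beta_c}<H/4$, so the machine has no cycle. Suppose that $x$ is a nonzero periodic solution. It has no gap longer than $k$, since $\theta>0$, so all its gaps are in $\Gamma$. By the table, no gap can follow $\alpha$. Hence $\alpha$ does not occur, and gaps $\beta_c$ and $\gamma_c$ alternate. The passage from $\beta_c$ to $\gamma_c$ requires $\theta<5H/4$. But then the neuron fires $\alpha$ steps after a gap $\gamma_c$, where the potential exceeds $7H/4$. This is a contradiction.

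(b) The machine writes a letter, so $\theta\le H/2$. By Lemmas \ref{le:gaps} and \ref{le:score}, the equation writes the frames of the $I$ letters. This takes at least $I$ steps. The configuration then ends with the $K$ frames of the history reached. If it lay on a cycle, then by (a) that history would occur in a cycle of the machine. \eop

\pf{Lemma \ref{le:exec}}
Let $\theta\ge1-r$. The letters $\bullet$ and $\circ$, and the letters on tracks other than $i(w)$, have scores at most $-r$. So the tracks are written in cyclic order.

Suppose that $\theta\le1$, and let $i=i(w)$. The machine writes $(i,1)$ if $\Phi_i\ge\theta$. Otherwise it writes $(i,0)$, except that it stops if $i=N$ and $\theta=1$. The extra condition on $\lambda$ could affect only the track $\mathit{leap}$, and it never does. Indeed, leap letters occur only at markers, and by (R1) markers are at least $L$ rounds apart, that is, at least $NL>K/4$ letters apart.

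If $\theta\ge2$, neither letter of a zero track is enabled, so the machine stops within $N$ steps. \eop

\pf{Lemma \ref{le:pass}}
Let the pass start at $s_0$, and put $\ell=\mathit{long}(s_0)=[Z<\mu(Y)]$. By (R1) and (R2), the three tracks of (R2) stay constant until the next marker, which is $s_1=s_0+L+D\ell$. The working rounds of the pass are $s=s_1-L+1+i$ for $0\le i\le L-2$. In such a round $s'=s_0-L+1+i$, so $X(s')$ and $X'(s')$ are the bits of rank $i$ of $Y$ and $Z$.

The round before the first working round sets the carries to $1-\mathit{ok}(s_0)$ and $1$. Rule (R3) then performs binary addition of these carries to $Y$ and $Z$, and replaces the second sum by $0$ if $\mathit{reset}(s_0)=1$. When there is no reset, $Z+1<\nu(Y)<2^m$, so the second sum does not overflow. The results are $Y(s_1)$ and $Z(s_1)$. The number of leap letters is given by (R4). Every main bit of the pass has been computed from $(Y,Z)$ alone. \eop

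\pf{Lemma \ref{le:transient}}
Start the machine from $2L$ rounds in which all bits are $0$. The first new round is a marker with $Y=0$. A value $Y<2^{L-2}$ has top bit $0$, so it is not correct and does not switch $\mathit{alive}$ off. Since $2^m<2^{L-2}$, the machine completes $2^m$ passes and arrives at a marker with $Y=2^m$.

By the proof of Lemma \ref{le:cycles} below, $Y$ is valid at every marker of every cycle of the machine. So the history reached occurs in no cycle. Apply Proposition \ref{pr:sim}(b). \eop

\pf{Lemma \ref{le:cycles}}
By Proposition \ref{pr:sim}(a), it suffices to find the cycles of the machine. By (R1), every cycle contains markers, so it is a concatenation of passes.

Let $1-r\le\theta\le0$. A valid value exists, because $\theta\in\kappa(\mathcal Y)$. By Lemma \ref{le:pass}, $Y$ increases cyclically until it is valid, and then stays constant. In a cycle it is therefore constant and valid at the markers. Likewise $Z$ runs periodically through $0,1,\dots,\nu(Y)-1$. These values determine the main tracks, which in turn determine the other tracks. So each valid $Y$ belongs to at most one cycle.

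Each valid $Y$ belongs to some cycle. To see this, start from $2L$ rounds in which all bits are $0$, except that $X$ holds $Y$. The run is infinite and has this value of $Y$ at every marker.

A shift that preserves the cycle preserves the markers and the values of $Z$. So the least period consists of $\nu=\nu(Y)$ passes. By (\ref{eq:room}), exactly $\mu=\mu(Y)$ of them have $D$ extra rounds, and exactly $\eta=\eta(Y)$ of them contain a leap letter. By (\ref{eq:digits}), the duration is
\[
qN(\nu L+\mu D)+\eta=\pi(y).
\]
Valid values of $Y$ correspond bijectively to the points $y\in\mathcal Y$ with $\kappa(y)=\theta$. This proves the first statement.

If $\theta=1$, no value is valid. In a cycle, $Y$ would reach $2^{L-1}-1$ and the machine would stop. So there is no cycle of the machine. For $\theta\ge2$ this is part of Lemma \ref{le:exec}. \eop

\pf{Lemma \ref{le:short}}
We treat three ranges of periods.

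{\it Periods $2,4,\dots,G/2$.} Let $B\ge0$ be an integer. By (\ref{eq:final}), at the integer threshold $-\Lambda(B+\frac12)$ the neuron fires exactly when
\[
\sum_j\chi_jx(t-j)\le B.
\]
For $2\le g\le G/2$ take $B=\sum_{j\ge g}\chi_j$. We have $\chi_j>B$ for $j<g$. So the neuron fires exactly when it has been silent for the last $g-1$ steps. The only cycle has all gaps equal to $g$. These values of $B$ decrease with $g$ and exceed $5$.

{\it Periods $G$ and $2G$.} Take $B=5$ or $B=4$. The zero sequence is not a solution. In a cycle, no gap is smaller than $G-2$ or equal to $G-1$, since those lags cost more than $5$. Consider the time $G+i$ steps after a spike, where $|i|\le2$ and no spike has intervened. The previous spike has lag at least $2G-4$, and earlier ones have lags at least $3G-6>2G+4$. For $i=2$ the total cost is thus at most $1+3\le B$.

So every gap is $G+i$ with $i\in\{-2,0,1,2\}$. After a gap $G+i'$ comes the gap $G+i$ with the least $i$ such that $\chi_{G+i}+\chi_{2G+i+i'}\le B$. These sums are:
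\[
\begin{array}{l|cccc}
&i=-2&i=0&i=1&i=2\\\hline
i'=-2&7&8&5&1\\
i'=0&7&5&3&4\\
i'=1&6&5&6&4\\
i'=2&4&8&6&4
\end{array}
\]
For $B=5$ the succession is $2\to-2\to1\to0\to0$. The only cycle has constant gap $G$. For $B=4$ the succession is $0\to1\to2\to-2\to2$. The only cycle alternates the gaps $G-2$ and $G+2$, and has length $2G$. All the thresholds used so far are less than $-R$, because $\Lambda>\Omega>R$.

{\it Periods $q=4G,\ 2q,\dots,QL$.} For $1\le\ell\le K$ take $\theta=1-r-2^{K+1-\ell}$, which lies in $[-R,-r]$. The letter $\circ$ is always enabled. The letter $\bullet$ is enabled exactly when it does not occur among $w_1,\dots,w_{\ell-1}$. These two letters have priority over all the others, so the only cycle of the machine is $\bullet\,\circ^{\ell-1}$. Proposition \ref{pr:sim}(a) gives $\Sp(a,\theta)=\{q\ell\}$. Take $\ell=1,2,4,\dots,NL$.

Across the three ranges, the threshold increases with the period. \eop

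\pf{Theorem \ref{th:halving}}
Take $m=n+1$, so that $L\le32n$, and let $2^J=QL$. For all $n$ beyond an absolute constant $n_0$ we have $J\le n$. Consider first such an $n$. Use the variables $y_0,\dots,y_n$, the equations $\sum_iy_i=1$ and $y_i=0$ for $i<J$, and the forms
\[
\kappa=\sum_i(i-n)y_i,\qquad\pi=\sum_i2^iy_i.
\]
This description is admissible, with $r=n-J+1$, and the memory is at most $96Qn$.

Put $t_i=\tau_i$ for $1\le i<J$, and $t_i=i-n$ for $J\le i\le n$. By Lemmas \ref{le:cycles} and \ref{le:short}, the $t_i$ increase and $\Sp(a,t_i)=\{2^i\}$. Let $A=\sum_ja_j$ and
\[
\theta_d=A+1-t_{n-d}\qquad(0\le d<n).
\]
These integers increase with $d$, and $\Sp(a,\theta_d)=\{2^{n-d}\}$ by Lemma \ref{le:mirror}. In particular zero is not a fixed point at $\theta_d$, so $\theta_d\le0$. At $\theta_n=1$, Lemma \ref{le:cycles} gives $\Sp(a,1)=\{1\}$. This proves the first item.

If $2^{n-d}\ge Cn\ge2QL$, then $n-d-1\ge J$, so $\theta_{d+1}=\theta_d+1$. The third item follows from Lemma \ref{le:transient}, together with Lemma \ref{le:mirror} when $d<n$.

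For $n\le n_0$, use the weights built for $n_0+1$ and keep the last $n+1$ thresholds. Take $C$ large enough that the memory bound holds and that $2^n<Cn$ for these $n$. \eop

\pf{Theorem \ref{th:diagram}}
Encode each entry $P$ of $\mathcal P_i$ by $2n+1$ bits, of ranks $0,\dots,2n$: a leading $1$, the $n$ digits of $P$, and the $n$ digits of $r-i$. Place these $S$ words in distinct cells of an array with
\[
n_2=\bigl\lceil\sqrt{S/n}\,\bigr\rceil\text{ columns}\qquad\text{and}\qquad n_1=\lceil S/n_2\rceil\text{ rows},
\]
and fill the unused cells with zeros. Let $\epsilon_{ijs}$ be the bit of rank $s$ in row $i$ and column $j$. Take binary variables $\xi_i,\zeta_j,y_{js},y'_{js}$ and the equations
\[
\sum_i\xi_i=1,\qquad\sum_j\zeta_j=1,\qquad\zeta_j+\sum_i\epsilon_{ijs}\xi_i=2y_{js}+y'_{js},\qquad\sum_jy_{j0}=1,
\]
the third for all $j$ and $s$.

The first two equations select a cell. The third family then determines all the $y_{js}$ and $y'_{js}$, and makes $\sum_jy_{js}$ equal to the bit of rank $s$ of that cell. The last equation says that the cell is used. So the solutions correspond bijectively to the $S$ entries. For the entry $P$ of $\mathcal P_i$, the numbers $\pi=P$ and $\kappa=i-r$ are given by fixed linear forms in the $y_{js}$.

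The number $m'$ of variables satisfies
\[
n\le m'=n_1+(4n+3)n_2\le\sqrt{Sn}+1+7n\bigl(\sqrt{S/n}+1\bigr)\le8m.
\]
Hence $L\le128m$, and (\ref{eq:adm}) holds when $C\ge128^{3/2}Q^2$. The memory is at most $384Qm$. Lemmas \ref{le:cycles} and \ref{le:transient} give the three items. \eop

\pf{Corollary \ref{co:all}}
Use the variables $y_0,\dots,y_n$, the equation $y_n=0$, and the forms $\kappa=-\sum_i2^iy_i$ and $\pi=P_0-\kappa$. Then $r=2^n$, the key is injective on $\mathcal Y$, and $P_0\le\pi<2^{n+1}$ on $\mathcal Y$. Since $L\le32n$, the description is admissible for large $C$. Apply Lemma \ref{le:cycles}. \eop

\pf{Proposition \ref{pr:lower}}
The bound $k\ge n-1$ holds because $P_1\le2^k$. For the other bound we use the standard count of the faces of a hyperplane arrangement. Let $\varphi(h,k)$ be the largest number of sign vectors, in $\{-,0,+\}^h$, of $h$ linear forms on $\mathbb R^k$. A new form splits a face only if its kernel meets that face, and then into at most three parts. So
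\[
\varphi(h,k)\le\varphi(h-1,k)+2\varphi(h-1,k-1),
\]
and induction gives $\varphi(h,k)\le(2h+1)^k$.

The order of the $2^k$ subset sums of $a$, including ties, is determined by the signs of the $(3^k-1)/2$ nonzero forms with coefficients in $\{-1,0,1\}$, taken up to sign. There are thus at most $3^{k^2}$ such orders. The order determines the sequence of at most $2^k+1$ maps that (\ref{eq:main}) defines as $\theta$ increases.

Consider the lists $P_1,\dots,P_r$ in $[2^{n-1},2^n)$ whose consecutive entries differ. There are at least $(2^{n-1}-1)^r>2^{(n-2)r}$ of them. If such a list is realized on adjacent intervals, it is determined by the order of the subset sums and by one map from the first interval. A shorter memory can be padded with zero weights. So memory at most $k$ realizes at most $3^{k^2}(2^k+1)\le2^{4k^2}$ of these lists. Some list is therefore not realized by any $k$ with $4k^2\le(n-2)r$. \eop

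\pf{Proposition \ref{pr:obstruction}}
Let $A_o$ and $A_e$ be the sums of the weights at odd and at even lags. There is no fixed point exactly when $\theta\in(A_o+A_e,\,0]$. The only possible cycle of length $2$ is $0101\dots$, and it exists exactly when $\theta\in(A_o,\,A_e]$.

By hypothesis these two intervals have the same left endpoint or the same right endpoint. In both cases $A_e=0$, so the intervals coincide. Every threshold without a fixed point therefore has a cycle of length $2$. \eop

\begin{thebibliography}{99}
\bibitem{CL} E. R. Caianiello and A. De Luca, Decision equation for binary systems: application to neuronal behavior, \emph{Kybernetik} 3 (1966), 33--40.
\bibitem{CCDM} R. Casadei, N. Castronuovo, A. Dennunzio and L. Margara, The space complexity of exact universality in Boolean networks, arXiv:2612.32157 (2026).
\bibitem{CG} M. Cosnard and E. Goles, Dynamique d'un automate \`a m\'emoire mod\'elisant le fonctionnement d'un neurone, \emph{C. R. Acad. Sci. Paris, S\'erie I} 299 (1984), 459--461.
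\bibitem{CMG} M. Cosnard, D. Moumida, E. Goles and T. de St. Pierre, Dynamical behavior of a neural automaton with memory, \emph{Complex Systems} 2 (1988), 161--176.
\bibitem{CTT} M. Cosnard, M. Tchuente and G. Tindo, Sequences generated by neuronal automata with memory, \emph{Complex Systems} 6 (1992), 13--20.
\bibitem{DMM} I. Doron-Arad, I. Mehalel and E. Mossel, On the VC dimension of autoregressive linear threshold functions, arXiv:2610.36970 (2026).
\bibitem{EN} S. A. Eb\'el\'e and R. Ndoundam, Study of all the periods of a neuronal recurrence equation, \emph{Complex Systems} 24 (2015); arXiv:1503.06866.
\bibitem{J} N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz and N. Srebro, A theory of learning with autoregressive chain of thought, \emph{Conference on Learning Theory}, 2025.
\bibitem{MJV} R. Magen, N. Joshi and G. Vardi, The surprising expressivity of a single neuron with autoregressive chain-of-thought, arXiv:2610.17283 (2026).
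\bibitem{NS} J. Nagumo and S. Sato, On a response characteristic of a mathematical neuron model, \emph{Kybernetik} 10 (1972), 155--164.
\bibitem{N} R. Ndoundam, Period-halving bifurcation of a neuronal recurrence equation, \emph{Complex Systems} 20 (2012), 325--349; arXiv:1110.3586.
\bibitem{NT03} R. Ndoundam and M. Tchuente, Exponential transient length generated by a neuronal recurrence equation, \emph{Theoretical Computer Science} 306 (2003), 513--533.
\bibitem{NT04} R. Ndoundam and M. Tchuente, Exponential period of neuronal recurrence automata with excitatory memory, \emph{Complex Systems} 15 (2004), 79--88.
\bibitem{TT} M. Tchuente and G. Tindo, Suites g\'en\'er\'ees par une \'equation neuronale \`a m\'emoire, \emph{C. R. Acad. Sci. Paris, S\'erie I} 317 (1993), 625--630.
\end{thebibliography}
\end{document}
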